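\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\myparagraph}[1]{\medskip\par\noindent\textbf{#1}~~}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\en}{\mathit{en}}
\newcommand{\past}{\mathit{past}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\BC}{\mathit{BC}}
\newcommand{\hP}{\widehat{P}}

\begin{document}

\title{Beyond Distributed Markov Chains:\\ Competing Synchronizations
  with Nested Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A distributed Markov chain (DMC) is a network of finite-state
  probabilistic agents in which the local state of an agent fixes its
  next synchronization. Jha, Mukund, Saha and Thiagarajan showed that
  the local probabilities of a DMC induce a probability measure on its
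  maximal partially ordered runs. We extend this result to networks in
  which synchronizations compete for agents. We ask for a
  \emph{faithful} measure: each action must have its prescribed
  distribution of outcomes, even when conditioned on events concurrent
  with it.

  \hspace*{5mm} We construct such a measure from a finite Markov chain
  whenever the network is \emph{nested}, meaning that of any two
  competing synchronizations, one has seen all the random outcomes
  that the other has seen. For a DMC we recover the known measure.

  \hspace*{5mm} The hypothesis is exact in the following sense: a
  network is nested if and only if every restriction of it by local
  memory and guards has a faithful measure. Consequently, all networks
  over a given alphabet of synchronizations have a faithful measure if
  and only if the dependence graph of the alphabet is a cograph. For
  an individual network that need not be nested, the existence of a
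  faithful measure is undecidable, already for six agents.
\end{abstract}

\section{Introduction}

We study networks of finite-state agents that synchronize on common
actions and then move at random. Jha, Mukund, Saha and
Thiagarajan~\cite{dmc} call such a network a distributed Markov chain
(DMC) if each local state is compatible with exactly one action; see
also~\cite{vmcai,ty}. Their main result is a probability measure on the
maximal runs of a DMC, taken up to reordering of independent events.
Under this measure, the probability of a finite run is the product of
the probabilities of its events. They point out the difficulty of
obtaining a measure when two actions that share an agent can be enabled
together. This is the case we address.

A global scheduler that picks enabled actions at random does induce a
measure on runs. However, it can correlate a coin toss with choices made
concurrently elsewhere. Given such a choice, a fair coin is no longer
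fair (Example~\ref{ex:two}), so the local probabilities are not valid
along every interleaving. We call a measure \emph{faithful} if this does
not happen. For a DMC, faithfulness is equivalent to the product formula
of~\cite{dmc}. Unlike that formula, it can also hold when actions
compete.

The relevant property of a network turns out to be what competing
actions know. The \emph{knowledge} of an enabled action is the set of
random outcomes in its causal past. A network is \emph{nested} if
competing actions always have knowledge sets that are comparable under
inclusion, and \emph{balanced} if these sets are always equal. Every DMC
is balanced. Every two-agent network is nested, and so is every network
in which one fixed agent takes part in all the random events.

Our main result, Theorem~\ref{thm:main}, is that every nested network
has a faithful measure on its maximal runs, generated by a finite Markov
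chain. If the network is balanced, every finite run has positive
probability. The chain delays an action for as long as a less informed
action could still claim one of its agents. This rule consults global
information. The main step of the proof shows that, once the random
choices of the scheduler are fixed, its effect on an action depends only
on what that action knows.

Both hypotheses are optimal among those that are preserved when local
memory and guards are added to a network (Theorem~\ref{thm:exact}). As a
consequence, we identify the alphabets over which a faithful measure
always exists (Corollary~\ref{cor:cograph}). A particular network may
have a faithful measure without being nested, but no decidable condition
captures all such networks (Theorem~\ref{thm:undec}). In contrast,
nestedness can be checked in polynomial space.

In summary, deterministic synchronization can be weakened to nested
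knowledge, and no further weakening is possible in a class closed under
restrictions.

\myparagraph{Related work} Varacca, V\"olzer and Winskel~\cite{vvw}
construct product measures for confusion-free event structures, and we
borrow the term \emph{cell} from them. In a confusion-free unfolding,
competing actions have the same causal past, so the network is balanced.
Nested networks allow both symmetric and asymmetric confusion.
V\"olzer~\cite{volzer} associates a probability space with each
resolution of the conflicts of a randomized net by a distributed
adversary. Our concern is whether the conflicts can be resolved
faithfully with runs that are maximal.

Confusion has been handled by placing distributions on branching cells,
by Abbes and Benveniste~\cite{ab1,ab2} and by Bruni, Melgratti and
Montanari~\cite{bmm}. These constructions apply to all finite unfoldings,
so by Example~\ref{ex:race} they cannot always be faithful. For
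irreducible systems, Abbes~\cite{abbes} and Abbes and Jug\'e~\cite{aj}
construct measures under which the future of a finite run depends only
on its last state. This is a different requirement, which can be
incompatible with faithfulness (Remark~\ref{rem:markov}).

Faithfulness is a version, for our model, of the limited Markov
condition on probabilistic concurrent strategies discussed by de Visme
and Winskel~\cite{dvw}. The obstruction in Example~\ref{ex:race} is
essentially their example of two watchers. Orderings of information are
familiar from distributed synthesis~\cite{fs,bmv}, as are cograph
alphabets~\cite{glz}. Driving a system by a sequence of actions fixed in
advance comes from task schedules~\cite{task}, and our bookkeeping of
knowledge follows vector clocks and gossip automata~\cite{mattern,ms}.
The undecidability proof adapts Gimbert's encoding of a grid by two
groups of three agents~\cite{gimbert}. It also uses an induction along a
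deterministic computation, of the kind used against no-signalling
provers~\cite{krr}.

\section{The Model}
\label{section:model}

We use the probabilistic asynchronous systems of~\cite{dmc}, which
derive from~\cite{jps}. The set of agents is $[n]=\{1,\ldots,n\}$.

\begin{definition}
  A \emph{system} $\cD$ consists of the following data.
  \begin{itemize}
  \item Each agent $i$ has a finite set $S_i$ of local states and an
    initial state. The set of global states is $\bS=\prod_i S_i$.
  \item $A$ is a finite nonempty set of actions. Each $a\in A$ has a
    nonempty set $\loc(a)$ of agents, and is enabled at the tuples in a
    set $\en_a\subseteq\bS_a=\prod_{i\in\loc(a)}S_i$.
  \item For each $\bv\in\en_a$, $\pi^a(\bv)$ is a probability
    distribution on $\bS_a$.
  \end{itemize}
  The system is a \emph{DMC} if every local state appears in a tuple of
  $\en_a$ for exactly one action $a$.
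\end{definition}

An \emph{event} is a triple $e=(\bv,a,\bv')$ with $\bv\in\en_a$ and
$p_e=\pi^a(\bv)(\bv')>0$. It moves the agents in $\loc(a)$ from $\bv$ to
$\bv'$ and leaves the others unchanged. It is \emph{random} if $p_e<1$.
A \emph{trajectory} is a finite or infinite sequence of events that can
be executed from the initial state. Deadlocks are allowed.

\subsubsection*{Occurrences and configurations}

Two trajectories are equivalent if they have the same projection onto
the events of each agent. Equivalence classes are ordered by comparing
these projections in the prefix order. We use the standard
representation of the classes as sets~\cite{tracebook,wn}.

The causal order on the positions of a trajectory is generated by the
pairs $j<k$ whose events share an agent. The \emph{occurrence} at
position $k$ is the equivalence class of the subsequence formed by $k$
and its causal predecessors. An occurrence $o$ inherits the agents and
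the probability $p_o$ of its last event, and is random if that event is.
We write $\past(o)$ for the set of occurrences strictly below $o$.

The set of occurrences of a trajectory is its \emph{configuration}.
Configurations ordered by inclusion are isomorphic to equivalence classes
of trajectories. A subset of a configuration that is closed under
$\past$ is again a configuration. If two distinct occurrences in a
configuration share an agent, one is in the past of the other. We write
$x+o$ for $x\cup\{o\}$, and $p(x)=\prod_{o\in x}p_o$ for finite $x$. Two
objects \emph{touch} if they share an agent.

\subsubsection*{Cells}

A \emph{cell} is a pair $\alpha=(y,a)$, where $y$ is a finite
configuration, $a$ is enabled at the state reached by $y$, and every
causally maximal element of $y$ touches $a$. Its agents are those of $a$,
and $\past(\alpha)=y$. Its \emph{outcomes} are the occurrences obtained
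by executing $a$ after $y$. Their probabilities sum to $1$. Every
occurrence $o$ is an outcome of a unique cell, denoted $\cell(o)$.

The cell $\alpha$ is \emph{enabled} at a configuration $x$ if
$\past(\alpha)\subseteq x$ and no element of $x\setminus\past(\alpha)$
touches $\alpha$. Two distinct cells \emph{compete} if they touch and are
both enabled at some finite configuration.

\begin{lemma}
  \label{lem:cells}
  Let $x$ be a configuration and $\alpha$ a cell.
  \begin{enumerate}[(i)]
  \item Let $o$ be an outcome of $\alpha$. Then $\alpha$ is enabled at
    $x$ iff $o\notin x$ and $x+o$ is a configuration. Hence $x$ is
    maximal iff no cell is enabled at $x$.
  \item If $x$ is finite, an action $a$ is enabled at the state reached
    by $x$ iff a cell with action $a$ is enabled at $x$. This cell is
    unique.
  \item The configuration $x$ contains neither two outcomes of one cell
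    nor outcomes of two competing cells.
  \item Suppose $\past(\alpha)\subseteq x$, and $f$ is causally minimal
    among the elements of $x\setminus\past(\alpha)$ that touch $\alpha$.
    Then $\cell(f)$ equals $\alpha$ or competes with $\alpha$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) If $\alpha$ is enabled, take a trajectory for $x$ and insert the
  event of $o$ once $\past(\alpha)$ is complete. No later event touches
  it, so we get a trajectory for $x+o$. Conversely, if $o\notin x$ and
  $x+o$ is a configuration, then $\past(o)\subseteq x$, and an element of
  $x$ that touches $o$ must lie below $o$. Finally, if $x\subsetneq x'$,
  then $x+o$ is a configuration for any minimal $o\in x'\setminus x$.

  (ii) The only possible past consists of the elements of $x$ that touch
  $a$, together with their pasts. It gives the agents of $a$ the same
  states as $x$ does.

  (iii) Let $\beta,\gamma$ be touching cells, possibly equal, that are
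  enabled at $z$. Suppose they have distinct outcomes $o,o'\in x$,
  respectively. These are ordered, say $o\in\past(o')\subseteq z$. Then
  $o\in z\setminus\past(\beta)$ touches $\beta$, a contradiction.

  (iv) Let $z=\past(\alpha)\cup\past(f)$. By minimality of $f$, $\alpha$
  is enabled at $z$. Since $f\notin z$ and $z+f$ is a configuration,
  $\cell(f)$ is enabled at $z$ too. \qed
\end{proof}

\subsubsection*{Knowledge}

The \emph{knowledge} $K(\alpha)$ of a cell is the set of random
occurrences in $\past(\alpha)$. We write $K(o)$ for $K(\cell(o))$. Note
that $o\in\past(\alpha)$ implies $K(o)\subseteq K(\alpha)$.

\begin{definition}
  A system is \emph{nested} if $K(\alpha)\subseteq K(\beta)$ or
  $K(\beta)\subseteq K(\alpha)$ for all competing cells $\alpha,\beta$.
  It is \emph{balanced} if $K(\alpha)=K(\beta)$ for all competing cells,
  and \emph{competition-free} if no two cells compete.
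\end{definition}

A DMC is competition-free by Lemma~\ref{lem:cells}(ii). If all random
events involve one fixed agent, then all knowledge sets at a
configuration are initial segments of one chain, so the system is nested.
If all random events involve all the agents, the system is balanced. In
both cases the remaining events are arbitrary. More examples come from
Corollary~\ref{cor:cograph}.

\section{The trajectory space}
\label{section:trajectory}

Let $\Omega$ be the set of maximal configurations. A finite configuration
$x$ defines the basic cylinder
$\BC(x)=\{X\in\Omega\mid x\subseteq X\}$. The \emph{trajectory space} is
$\Omega$ with the $\sigma$-algebra generated by these sets, as
in~\cite{dmc}. From now on, a \emph{measure} is a probability measure on
this space. Its \emph{weight function} $w$ is defined by
\[
  P(\BC(x))=w(x)\cdot p(x).
\]
The intersection of two basic cylinders is empty or a basic cylinder, so
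$w$ determines $P$. The theorem of~\cite{dmc} says that a DMC has a
measure with $w=1$.

\begin{definition}
  A measure $P$ is \emph{faithful} if, for every finite configuration
  $x$, every cell $\alpha$ enabled at $x$ and every outcome $o$ of
  $\alpha$,
  \[
    P(\BC(x+o))=p_o\sum_{o'}P(\BC(x+o')),
  \]
  where $o'$ ranges over the outcomes of $\alpha$. Equivalently, $w(x+o)$
  is the same for all outcomes $o$ of $\alpha$.
\end{definition}

Thus, given that $x$ occurs and $\alpha$ is executed, the outcome of
$\alpha$ has the distribution specified by the system. The definition
does not prescribe which of two competitors is executed.

\begin{lemma}
  \label{lem:forced}
  Let $P$ be faithful and let $\alpha$ be enabled at the finite
  configuration $x$. Suppose no configuration containing $x$ contains an
  outcome of a competitor of $\alpha$. Then $w(x+o)=w(x)$ for each
  outcome $o$ of $\alpha$.
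\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:cells}(i), (iii) and (iv), every $X\in\BC(x)$
  contains exactly one outcome of $\alpha$. So the sum in the definition
  of faithfulness is $P(\BC(x))$. \qed
\end{proof}

\begin{example}
  \label{ex:two}
  Agent $1$ tosses a fair coin once, with outcome $H$ or $T$. Agent $2$
  acts once. It can leave by an internal action $c$ or, if the coin shows
  heads, meet agent $1$ in a final action $b$. The maximal configurations
  are $\{T,c\}$, $\{H,c\}$ and $\{H,b\}$. Choosing uniformly among the
  enabled actions gives them probabilities $1/2$, $3/8$ and $1/8$. Given
  $c$, which is concurrent with the toss, heads then has probability
  $3/7$. The only faithful measure is $(1/2,1/2,0)$. It always prefers
  $c$ to the better informed action $b$. This system is nested but not
  balanced.
\end{example}

\begin{example}[The race]
  \label{ex:race}
  Agents $1$ and $3$ each toss a fair coin once. After $H_1$, agent $1$
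  can meet agent $2$ in an action $b$. After $H_3$, agent $3$ can meet
  agent $2$ in an action $b'$. Each meeting has one outcome and halts its
  participants.

  Suppose three agents of a system start this race after the finite
  configuration $x$, and do nothing else. Let $P$ be faithful. By
  Lemma~\ref{lem:forced},
  \[
    w(x+H_1+H_3)=w(x+H_1+T_3+b)=w(x).
  \]
  Faithfulness at $x+H_1+b$ gives $w(x+H_1+H_3+b)=w(x)$, and the same
  holds for $b'$ by symmetry. These two cylinders are disjoint subsets of
  $\BC(x+H_1+H_3)$, so $2w(x)\le w(x)$. Hence $P(\BC(x))=0$. Taking
  $x=\emptyset$ shows that the race itself has no faithful measure.
\end{example}

\section{The Markov chain semantics}
\label{section:markov}

In this section $\cD$ is an arbitrary system. Example~\ref{ex:two}
suggests that an action should wait for its less informed competitors,
including those that are not yet enabled. But it must not wait for a
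competitor that the scheduler will never execute. This leads to a
recursive definition.

\begin{definition}
  A \emph{ripe run} from a finite configuration $x_0$ is a sequence of
  configurations $x_j=x_{j-1}+o_j$, for $1\le j\le m$, such that
  $\cell(o_j)$ is ripe at $x_{j-1}$ for each $j$. A cell $\alpha$ enabled
  at $x_0$ is \emph{blocked} at $x_0$ if there is a ripe run from $x_0$
  in which $K(o_j)\subsetneq K(\alpha)$ for all $j$ and some $o_j$
  touches $\alpha$. A cell is \emph{ripe} at $x_0$ if it is enabled and
  not blocked there.
\end{definition}

The recursion is well founded, since the ripeness of $\alpha$ depends
only on the ripeness of cells with strictly smaller knowledge. A blocking
run can always be cut off at the first occurrence that touches $\alpha$.
We call a finite configuration \emph{legal} if it is the end of a ripe
run from $\emptyset$, possibly of length $0$.

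\subsubsection*{Types}

For a finite configuration $x$, let $K_i(x)$ be the set of random
occurrences that lie at or below an element of $x$ involving agent $i$.
Put $K_U(x)=\bigcup_{i\in U}K_i(x)$. If a cell $\alpha$ with action $a$
is enabled at $x$, then $K(\alpha)=K_{\loc(a)}(x)$. Let $c_{ik}$ be the
number of elements of $K_i(x)$ that involve agent $k$. The \emph{type} of
$x$ consists of its global state and, for each $k$, the total preorder
$\{(i,j)\mid c_{ik}\le c_{jk}\}$ on the agents. There are at most
$|\bS|\cdot n^{n^2}$ types.

\begin{lemma}
  \label{lem:types}
  The type of $x$ effectively determines
  \begin{enumerate}[(i)]
  \item whether $K_U(x)\subseteq K_V(x)$, for nonempty $U,V\subseteq[n]$;
  \item the type reached by executing a given event at $x$;
  \item which actions have a ripe cell at $x$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) The random elements of $x$ involving $k$ form a chain, and $K_i(x)$
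  meets this chain in an initial segment. So the inclusion holds iff
  $\max_{i\in U}c_{ik}\le\max_{j\in V}c_{jk}$ for every $k$.

  (ii) Let $U$ be the set of agents of the event. Only the counters
  $c_{ik}$ with $i\in U$ change. If the event is random and $k\in U$,
  they become $c_{kk}+1$, which exceeds every old counter for $k$.
  Otherwise they become $\max_{j\in U}c_{jk}$. In both cases the old
  preorder determines the new one.

  (iii) Let $x,x'$ have the same type, and let $\alpha,\alpha'$ be cells
  with action $a$ enabled at $x,x'$, respectively. We show by induction
  on $|K(\alpha)|+|K(\alpha')|$ that if one is blocked then so is the
  other. Let $o_1,\ldots,o_m$ block $\alpha$, with only $o_m$ touching
  $a$. Execute the same events from $x'$. By (ii), corresponding
  configurations have equal types. Before each step, the enabled cells
  with action $a$ are still $\alpha$ and $\alpha'$. By (i), each cell
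  executed in the second run has knowledge strictly contained in
  $K(\alpha')$. By induction it is ripe. So $\alpha'$ is blocked.

  It follows that such a blocking run can be shortened whenever a type
  repeats before its last step. Thus we need only inspect runs no longer
  than the number of types, and the recursion on $|K(\alpha)|$ becomes an
  algorithm. \qed
\end{proof}

By (i) and (ii), we can guess a violation of nestedness or balance while
storing only the current type. Hence both properties are decidable in
polynomial space.

\begin{definition}
  The states of the Markov chain $\cM$ are the types of legal
  configurations, starting with the type of $\emptyset$. In each step,
  $\cM$ draws an action $a\in A$ uniformly. If $a$ has a ripe cell, $\cM$
  executes an event of $a$ drawn according to $\pi^a$, and the transition
  is labelled by this event. Otherwise $\cM$ idles.
\end{definition}

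\subsubsection*{The paths of $\cM$}

It is convenient to make all random choices in advance. Let the
\emph{schedule} $\theta=\theta_1\theta_2\ldots$ consist of independent
uniform actions. For each of the countably many cells $\alpha$, draw
independently an outcome $\omega(\alpha)$, equal to $o$ with probability
$p_o$. Put $X_0=\emptyset$. If a cell $\alpha$ with action $\theta_t$ is
ripe at $X_{t-1}$, put $X_t=X_{t-1}+\omega(\alpha)$ and say that $\alpha$
is \emph{executed} at time $t$. Otherwise put $X_t=X_{t-1}$.

Each value $\omega(\alpha)$ is read at most once. So the types of the
$X_t$, with the events executed, have the law of a path of $\cM$. Let
$X(\theta,\omega)=\bigcup_t X_t$.

\begin{lemma}
  \label{lem:max}
  Almost surely, $X(\theta,\omega)$ is a maximal configuration.
\end{lemma}

\begin{proof}
  Almost surely, the path enters a bottom strongly connected component of
  $\cM$ and takes each of its labelled transitions infinitely often.
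  Suppose that on such a path some cell $\alpha$ is enabled at
  $X(\theta,\omega)$. For large $t$, the type of $X_t$ is in the
  component, $\alpha$ is enabled at $X_t$, and no later event touches
  $\alpha$. Whether $\alpha$ is ripe or blocked at $X_t$, some ripe run
  from $X_t$ touches $\alpha$. This run follows transitions of $\cM$ of
  positive probability. So the component has a transition that touches
  $\alpha$. It is taken infinitely often, a contradiction. \qed
\end{proof}

We let $\hP$ be the law of $X(\theta,\omega)$ on the trajectory space.

\section{The faithful measure on the trajectory space}
\label{section:measure}

We now show that in a nested system, the ripeness of a cell depends only
on the cells that know no more than it does. For a configuration $x$ and
a set $r$ of occurrences, put
\[
  x[r]=\{\cell(o)\mid o\in x,\ K(o)\subseteq r\}.
\]
This is a set of cells, not of outcomes. If $x[r]=x'[r]$, then
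$x[r']=x'[r']$ for every $r'\subseteq r$.

\begin{lemma}
  \label{lem:local}
  Let $\cD$ be nested, let $x,x'$ be legal, let $\alpha$ be ripe at $x$,
  and put $r=K(\alpha)$. If $r\subseteq x'$ and $x[r]=x'[r]$, then
  $\alpha$ is ripe at $x'$.
\end{lemma}

\begin{proof}
  We use lexicographic induction on $(|r|,|x[r]|)$. Say that a legal
  configuration $z$ \emph{matches} $x$ if $r\subseteq z$ and $z[r]=x[r]$.

  \smallskip\noindent
  \emph{Claim 1. If $z$ matches $x$, then $\past(\alpha)\subseteq z$, and
  every $o\in z$ with $K(o)\subseteq r$ that touches $\alpha$ belongs to
  $\past(\alpha)$.}

  Let $o\in\past(\alpha)$. If $o$ is random, then $o\in r\subseteq z$.
  Otherwise $o$ is the only outcome of $\cell(o)$, and this cell is in
  $x[r]=z[r]$. So again $o\in z$. Next, let $o\in z$ touch $\alpha$, with
  $K(o)\subseteq r$. Then $x$ contains an outcome $o'$ of $\cell(o)$.
  Since $\alpha$ is enabled at $x$, we have
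  $o'\in\past(\alpha)\subseteq z$. By Lemma~\ref{lem:cells}(iii), $o=o'$.

  \smallskip\noindent
  \emph{Claim 2. If $z$ matches $x$ and $\alpha$ is enabled at $z$, then
  $\alpha$ is ripe at $z$.}

  Suppose $o_1,\ldots,o_m$ blocks $\alpha$ at $z$. Let $z_j$ and $x_j$ be
  obtained by adding $o_1,\ldots,o_j$ to $z$ and $x$, respectively. Every
  $z_j$ is legal. Suppose $x_{j-1}$ is legal. We have
  $z_{j-1}[r]=x_{j-1}[r]$ and $K(o_j)\subsetneq r\subseteq x_{j-1}$. By
  the induction hypothesis, $\cell(o_j)$ is ripe at $x_{j-1}$, so $x_j$
  is legal. Hence the same sequence blocks $\alpha$ at $x$, a
  contradiction.

  \smallskip
  By Claim 2, it remains to show that $\alpha$ is enabled at $x'$.
  Suppose it is not. Since $\past(\alpha)\subseteq x'$, some element of
  $x'\setminus\past(\alpha)$ touches $\alpha$. Fix a ripe run from
  $\emptyset$ to $x'$. Let $f$ be the first such element in this run, let
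  $z$ be the configuration just before $f$, and let $\gamma=\cell(f)$. By
  Claim 1, $K(\gamma)\not\subseteq r$. So $\gamma\neq\alpha$, and
  $\gamma$ competes with $\alpha$ by Lemma~\ref{lem:cells}(iv). As $\cD$
  is nested,
  \[
    r\subsetneq K(\gamma)\subseteq z.
  \]
  We show that $\gamma$ is blocked at $z$, contradicting the ripeness of
  the run.

  Let $o_1,\ldots,o_m$, with $m\ge0$, be the occurrences after $f$ in the
  run whose knowledge is contained in $r$, in their order of execution.
  Let $y_j$ be the configuration of the run just before $o_j$. Put
  $z_0=z$ and $z_j=z_{j-1}+o_j$. Suppose $z_{j-1}$ is legal. The
  occurrences that we have skipped, including $f$, have knowledge not
  contained in $r$. Therefore
  \[
    z_{j-1}[r]=y_j[r]\subsetneq x'[r]=x[r],
  \]
  where the inclusion is strict because $\cell(o_j)\notin y_j[r]$. Also
  $K(o_j)\subseteq r\subseteq z_{j-1}$. So the induction hypothesis
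  applies to $\cell(o_j)$, $y_j$ and $z_{j-1}$: either $K(o_j)$ is smaller
  than $r$, or it equals $r$ and $y_j[r]$ is smaller than $x[r]$. It shows
  that $\cell(o_j)$ is ripe at $z_{j-1}$.

  Thus $z_0,\ldots,z_m$ is a ripe run, and $z_m$ matches $x$. By Claim 1,
  $\past(\alpha)\subseteq z_m$, and no $o_j$ outside $\past(\alpha)$
  touches $\alpha$. By the choice of $f$, no element of
  $z\setminus\past(\alpha)$ does either. So $\alpha$ is enabled at $z_m$,
  and it is ripe there by Claim 2. Extend the run by an outcome of
  $\alpha$. This outcome touches $\gamma$, and all occurrences of the
  extended run have knowledge contained in $r\subsetneq K(\gamma)$. Hence
  $\gamma$ is blocked at $z$. \qed
\end{proof}

We can now prove the main result. Its last part is the previously known
case~\cite{dmc,vvw}, included to show that the construction extends it.

\begin{theorem}
  \label{thm:main}
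  Let $\cD$ be a nested system with $n$ agents. The Markov chain $\cM$,
  which has at most $|\bS|\cdot n^{n^2}$ states, generates a measure
  $\hP$ on the trajectory space with the following properties.
  \begin{enumerate}[(i)]
  \item For every finite configuration $x$,
    \[
      \hP(\BC(x))=w(x)\prod_{o\in x}p_o,
    \]
    where $w(x)\in[0,1]$ depends only on the set of cells
    $\{\cell(o)\mid o\in x\}$. In particular, $\hP$ is faithful.
  \item $\hP$ is an average of faithful measures whose weights take only
    the values $0$ and $1$.
  \item If $\cD$ is balanced, then $w(x)>0$ for every $x$.
  \item If $\cD$ is competition-free, and in particular if it is a DMC,
    then $w=1$ and $\hP$ is the only faithful measure.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Say that $\omega$ \emph{selects} a set $r$ of occurrences if
  $\omega(\cell(o))=o$ for all $o\in r$. Fix a schedule $\theta$, and let
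  $\omega,\omega'$ both select $r$. Let $X_t,X'_t$ be the two resulting
  sequences of legal configurations. We claim that $X_t[r]=X'_t[r]$ for
  all $t$.

  This holds for $t=0$. Assume it for $t-1$, and suppose the first
  sequence executes at time $t$ a cell $\beta$ with
  $K(\beta)\subseteq r$. Each $o\in K(\beta)$ lies in $X_{t-1}$ and has
  $K(o)\subseteq r$. So $\cell(o)\in X'_{t-1}[r]$. Since $\omega'$
  selects $r$, we get $o\in X'_{t-1}$. Thus $K(\beta)\subseteq X'_{t-1}$.
  By Lemma~\ref{lem:local}, $\beta$ is ripe at $X'_{t-1}$, so the second
  sequence also executes $\beta$ at time $t$. The claim follows by
  symmetry.

  For a cell $\alpha$, fix any $\omega$ that selects $K(\alpha)$, and let
  $G_\alpha$ be the set of schedules under which $\alpha$ is eventually
  executed. This set is measurable, being a union of sets defined by
  finite prefixes of $\theta$. By the claim, it does not depend on the
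  choice of $\omega$. If $x$ is a finite configuration, then
  $K(o)\subseteq x$ for all $o\in x$. Therefore
  \begin{equation}
    \label{eq:split}
    x\subseteq X(\theta,\omega)\quad\Longleftrightarrow\quad
    \omega\text{ selects }x\ \text{ and }\
    \theta\in\bigcap_{o\in x}G_{\cell(o)}.
  \end{equation}
  The two conditions on the right are independent, and the first has
  probability $p(x)$. This proves (i), with
  $w(x)=\Pr\bigl(\bigcap_{o\in x}G_{\cell(o)}\bigr)$.

  By Lemma~\ref{lem:max} and Fubini's theorem, for almost every fixed
  $\theta$ the configuration $X(\theta,\omega)$ is maximal for almost
  every $\omega$. By~\eqref{eq:split}, its law is then a faithful measure
  with weights in $\{0,1\}$. This proves (ii).

  In a run that blocks $\alpha$, the first occurrence touching $\alpha$
  is an outcome of a competitor with strictly smaller knowledge. So in a
  balanced system no cell is ever blocked, and $\cM$ follows every finite
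  trajectory with positive probability. This proves (iii).

  In a competition-free system, Lemma~\ref{lem:forced} and
  $w(\emptyset)=1$ give $w=1$ for every faithful measure. This proves
  (iv). \qed
\end{proof}

A finite automaton reading the labels of $\cM$ can detect that $x$ has
occurred, by comparing the projection on each agent with that of $x$.
Hence $\hP(\BC(x))$ is a reachability probability in a finite Markov
chain. If the probabilities $p_e$ are rational, it is rational and
computable.

\begin{remark}
  \label{rem:markov}
  One cannot also require the future of a finite run to depend only on
  its global state. Modify the race so that an initial joint toss of all
  three agents decides which of the agents $1$ and $3$ tosses its coin.
  The other is placed directly in its heads state. This system is nested.
  In both cases, the state in which $b$ and $b'$ are both enabled is
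  reached with positive probability. As in Example~\ref{ex:two}, every
  faithful measure must then choose $b'$ if agent $1$ tossed, and $b$ if
  agent $3$ tossed.
\end{remark}

\section{Optimality of the hypotheses}
\label{section:optimal}

A system that is not nested may have a faithful measure, for instance
when the outcomes of its coins never affect what is enabled. We show that
the measure is then always lost under some addition of guards.

\begin{definition}
  A \emph{restriction} of $\cD$ is a system $\cD'$ with the same agents,
  actions and map $\loc$, together with maps $h_i:S'_i\to S_i$ that
  preserve the initial states and satisfy the following condition. For
  every $\bv\in\en'_a$, we have $h(\bv)\in\en_a$, and $h$ is a
  probability-preserving bijection from the support of ${\pi'}^a(\bv)$ to
  that of $\pi^a(h(\bv))$. Here $h$ applies the maps $h_i$ componentwise.
\end{definition}

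In other words, the agents may keep finitely many records and use them to
refuse an action, but they cannot alter its outcomes. Every system is a
restriction of itself.

\begin{theorem}
  \label{thm:exact}
  Let $\cD$ be a system.
  \begin{enumerate}[(i)]
  \item $\cD$ is nested iff every restriction of $\cD$ has a faithful
    measure.
  \item $\cD$ is balanced iff every restriction of $\cD$ has a faithful
    measure that is positive on all basic cylinders.
  \item $\cD$ is competition-free iff it has a measure with $w=1$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The map $h$ sends a trajectory of a restriction to a trajectory of
  $\cD$ with the same causal order and the same random positions. An
  action enabled after the former is enabled after the latter. So
  nestedness and balance pass to restrictions, and the three forward
  implications follow from Theorem~\ref{thm:main}.

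  If two competitors are enabled at $x$ and $w=1$, their outcomes give
  disjoint subsets of $\BC(x)$ of total probability $2p(x)$. This is
  impossible, which proves (iii).

  For (i) and (ii), let $\alpha,\beta$ be competitors with
  $K(\alpha)\not\subseteq K(\beta)$. Both are enabled at
  $y=\past(\alpha)\cup\past(\beta)$. Put
  \[
    C=\{\cell(o)\mid o\in y\}\cup\{\alpha,\beta\}.
  \]
  We build a restriction $\cD_C$ that executes only the cells in $C$. The
  local state of agent $i$ is its last occurrence, an outcome of a cell
  in $C$, or $\bot$ if it has not moved. The map $h_i$ returns the
  corresponding state of $\cD$. For $\gamma=(z,a)\in C$, let $\bv_\gamma$
  list the last occurrences in $z$ of the agents of $a$. This tuple
  determines $z$, since it includes all maximal elements of $z$. The
  action $a$ is enabled exactly at these tuples. From $\bv_\gamma$ it
  moves all its agents to $o$ with probability $p_o$, for each outcome
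  $o$ of $\gamma$.

  By induction on trajectories, the configurations of $\cD_C$ are copies
  of the configurations of $\cD$ whose cells all lie in $C$. Any pair of
  distinct cells in $C$ other than $\{\alpha,\beta\}$ has outcomes in a
  common configuration. By Lemma~\ref{lem:cells}(iii), $\alpha$ and
  $\beta$ are therefore the only competitors in $\cD_C$.

  Let $P$ be a faithful measure for $\cD_C$. By Lemma~\ref{lem:forced},
  every configuration without an outcome of $\alpha$ or $\beta$ has
  weight $1$. In particular $w(y)=1$. Choose
  $c\in K(\alpha)\setminus K(\beta)$, another outcome $c'$ of $\cell(c)$,
  and any outcome $o$ of $\beta$. Put $z=\past(\beta)\cup\past(c)$. Both
  $\cell(c)$ and $\beta$ are enabled at $z$. They do not touch, since
  $c\in y\setminus\past(\beta)$ and $\beta$ is enabled at $y$.

  No configuration containing $c'$ contains an outcome of $\alpha$. So
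  Lemma~\ref{lem:forced} gives $w(z+c'+o)=w(z+c')=1$. Faithfulness at
  $z+o$ now gives $w(z+c+o)=1$. Adding the remaining elements of $y$ in
  causal order and using Lemma~\ref{lem:forced} again, we obtain
  \[
    w(y+o)=1\quad\text{for every outcome $o$ of $\beta$.}
  \]
  These cylinders use up all the probability of $\BC(y)$. Hence
  $w(y+o')=0$ for every outcome $o'$ of $\alpha$. This proves (ii). If
  also $K(\beta)\not\subseteq K(\alpha)$, the symmetric argument gives
  $w(y+o')=1$. Then $\cD_C$ has no faithful measure, which proves (i).
  \qed
\end{proof}

The \emph{dependence graph} of an alphabet $(A,\loc)$ joins two distinct
actions if they touch. A \emph{cograph} is a graph with no induced path
on four vertices.

\begin{corollary}
  \label{cor:cograph}
  The following are equivalent for an alphabet $(A,\loc)$.
  \begin{enumerate}[(i)]
  \item Its dependence graph is a cograph.
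  \item Every system over it is nested.
  \item Every system over it has a faithful measure.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Restrictions keep the alphabet, so (ii) and (iii) are equivalent by
  Theorem~\ref{thm:exact}.

  Suppose the competitors $\alpha,\beta$ have incomparable knowledge.
  Then their pasts are incomparable. Choose a maximal element $o$ of
  $\past(\alpha)$ outside $\past(\beta)$, and a maximal element $o'$ of
  $\past(\beta)$ outside $\past(\alpha)$. Since $\alpha$ and $\beta$ are
  enabled together, $o$ touches $\alpha$ but not $\beta$, and $o'$
  touches $\beta$ but not $\alpha$. Neither of $o,o'$ is in the past of
  the other, so they do not touch. The actions of $o,\alpha,\beta,o'$
  thus form an induced path.

  Conversely, let $c,a,b,d$ be an induced path. Give each agent two
  states, enable every action everywhere, and make all distributions
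  uniform. After one event of $c$ and one of $d$, the cell of $a$ knows
  only the first, and the cell of $b$ knows only the second. This system
  is not nested. \qed
\end{proof}

The condition holds whenever the sets $\loc(a)$ are pairwise disjoint or
comparable, because the two middle actions of an induced path have
overlapping but incomparable sets of agents. In particular, every
two-agent system has a faithful measure. By Example~\ref{ex:race}, this
fails for three agents.

\section{Undecidability for arbitrary systems}
\label{section:undec}

Finally, we show that no effective criterion describes exactly the
systems that have a faithful measure. Gimbert's theorem~\cite{gimbert}
concerns strategies with causal memory, and a faithful measure need not
be an average of such strategies. For instance, two agents that each toss
a coin and then choose an internal action can faithfully realize the
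correlations of Popescu and Rohrlich~\cite{pr}. The reduction must
therefore be sound under such correlations, and ours uses only the
marginal laws of the agents' choices.

We reduce from the following problem. Given a finite set $\Gamma$,
distinct symbols $\sharp,\dagger\in\Gamma$ and a map
$F:\Gamma^2\to\Gamma$, define $g:\mathbb{N}^2\to\Gamma$ by
\[
  g(i,0)=g(0,j)=\sharp,\qquad
  g(i+1,j+1)=F\bigl(g(i,j+1),\,g(i+1,j)\bigr).
\]
It is undecidable whether $g$ takes the value $\dagger$. Indeed, consider
a deterministic Turing machine started at square $0$ of a blank tape. For
$|q|\le t$, let $g(t+1+q,\,t+1-q)$ describe square $q$ at time $t$,
including the control state if the head is there. The initial description
is $F(\sharp,\sharp)$. Off the axes, an entry with odd $i+j$ stores its
two arguments. The arguments of each later entry with even $i+j$ then
describe three adjacent squares at the preceding time, with $\sharp$
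standing for blank squares. This defines $F$, and we let it return
$\dagger$ when the machine halts.

\begin{theorem}
  \label{thm:undec}
  It is undecidable whether a system has a faithful measure, even if it
  has six agents and all its random events are tosses of fair coins.
\end{theorem}

\begin{proof}
  We construct a system that has a faithful measure iff $g$ avoids
  $\dagger$.

  \smallskip\noindent\emph{Counting.}
  For $d=1,2$ there is a group of three agents $L_d,B_d,R_d$. The agent
  $B_d$ meets $L_d$ and $R_d$ alternately, starting with $L_d$. Each of
  $L_d$ and $R_d$ numbers its meetings $0,1,2,\ldots$ After its meeting
  $i$ it tosses a coin, in an internal action, and either continues or
  \emph{stops with index $i$}. Its local state records only the parity of
  $i$ and whether $i=0$.

  Let $y^d_i$ consist of the occurrence in which $L_d$ stops with index
  $i$, together with its past. This configuration is determined by $i$,
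  since all other tosses in it have the outcome ``continue''. Define
  $z^d_j$ in the same way for $R_d$. Meeting $j$ of $R_d$ comes between
  meetings $j$ and $j+1$ of $L_d$, and a stopped agent refuses only its
  own next meeting. Hence $y^d_i\cup z^d_j$ is a configuration iff
  $i-j\in\{0,1\}$. For $u,v\in\mathbb{N}^2$, put
  $Y_u=y^1_{u_1}\cup y^2_{u_2}$ and $Z_v=z^1_{v_1}\cup z^2_{v_2}$.

  \smallskip\noindent\emph{Answering and checking.}
  When $L_1,L_2$ have stopped with indices $u$, they jointly choose and
  record a \emph{left answer} $s\in\Gamma\setminus\{\dagger\}$. Only
  $\sharp$ is allowed if $u_1u_2=0$. When $R_1,R_2$ have stopped with
  indices $v$, they jointly choose and record a \emph{right answer}
  $(s_1,s_2)\in\Gamma^2$. Each answer is a separate action with a single
  outcome.

  After both answers, these four agents perform a joint \emph{check},
  which also has a single outcome. Their parities determine
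  $u-v\in\{0,1\}^2$. The check requires
  \[
    \begin{array}{ll}
      s=s_1 & \quad\text{if } u-v=(0,1),\\
      s=s_2 & \quad\text{if } u-v=(1,0),\\
      s=F(s_1,s_2) & \quad\text{if } u-v=(1,1),
    \end{array}
  \]
  and always passes if $u=v$. If it passes, the four agents halt. If it
  fails, three of them run the race of Example~\ref{ex:race} and the
  fourth halts.

  \smallskip\noindent\emph{Suppose $g$ avoids $\dagger$.}
  The counting actions alone form a competition-free system. Draw one of
  its maximal configurations according to Theorem~\ref{thm:main}(iv). If
  it contains $Y_u$, add the left answer $g(u)$. If it contains $Z_v$,
  add the right answer $(g(v+(0,1)),\,g(v+(1,0)))$. If both answers are
  present, add the check, which passes. The result is a maximal
  configuration of the whole system. Under its law, $w(x)=1$ if all
  answers in $x$ are the ones just specified, and $w(x)=0$ otherwise. So
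  $w(x+o)$ is the same for all outcomes $o$ of any cell enabled at $x$,
  and the measure is faithful.

  \smallskip\noindent\emph{Suppose $P$ is a faithful measure.}
  Put $\mu_u(s)=w(Y_u+s)$, taken to be $0$ if the answer $s$ is not
  allowed, and $\nu_v(s_1,s_2)=w(Z_v+(s_1,s_2))$. Let $u-v\in\{0,1\}^2$
  and $x=Y_u\cup Z_v$. Counting cells have no competitors, so by
  Lemma~\ref{lem:forced} adding their outcomes does not change weights.
  For all allowed answers we thus have
  \[
    w(x)=1,\qquad w(x+s)=\mu_u(s),\qquad
    w(x+(s_1,s_2))=\nu_v(s_1,s_2).
  \]
  Every maximal configuration containing $x$ contains exactly one left
  answer, one right answer and the check. Hence, conditioned on $\BC(x)$,
  the answers have laws $\mu_u$ and $\nu_v$. By Example~\ref{ex:race},
  they pass the check almost surely.

  We show by induction on $u_1+u_2$ that $\mu_u$ is concentrated on
  $g(u)$. If $u_1u_2=0$, this holds by construction. Otherwise let
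  $v=u-(1,1)$. The induction hypothesis for $v+(0,1)$ and the first
  condition of the check show that $s_1=g(v+(0,1))$ almost surely under
  $\nu_v$. Likewise $s_2=g(v+(1,0))$ almost surely. The third condition
  then shows that $\mu_u$ is concentrated on $g(u)$. Since $\dagger$ is
  not an allowed left answer, $g$ avoids $\dagger$. \qed
\end{proof}

\section{Conclusion}

We have extended the trajectory measure of DMCs to nested systems, where
it remains faithful to the local probabilities and is still generated by
a finite Markov chain. Among classes closed under restrictions, the
nested systems form the largest in which faithful measures exist, and the
balanced systems form the largest in which they can be chosen to give
every finite run positive probability.

For a balanced system, sampling from $\hP$ only requires choosing enabled
actions at random. For a nested system one must also decide ripeness, and
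it would be useful for statistical model checking to identify classes
where this is cheap. We also leave open whether the existence of a
faithful measure is decidable for three, four or five agents.

\begin{thebibliography}{99}

\bibitem{abbes}
S.~Abbes.
\newblock Markovian dynamics of concurrent systems.
\newblock arXiv:1505.05536, 2015.

\bibitem{ab1}
S.~Abbes and A.~Benveniste.
\newblock True-concurrency probabilistic models: Branching cells and
  distributed probabilities for event structures.
\newblock {\em Inf. Comput.}, 204(2):231--274, 2006.

\bibitem{ab2}
S.~Abbes and A.~Benveniste.
\newblock Concurrency, $\sigma$-algebras, and probabilistic fairness.
\newblock In {\em FoSSaCS}, 2009.

\bibitem{aj}
S.~Abbes and V.~Jug\'e.
\newblock Ergodic properties of concurrent systems.
\newblock arXiv:2505.12810, 2025.

\bibitem{bmv}
D.~Berwanger, A.B. Mathew, and M.~van~den Bogaard.
\newblock Hierarchical information and the synthesis of distributed
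  strategies.
\newblock {\em Acta Informatica}, 55, 2018.

\bibitem{bmm}
R.~Bruni, H.~Melgratti, and U.~Montanari.
\newblock Concurrency and probability: Removing confusion,
  compositionally.
\newblock {\em Log. Methods Comput. Sci.}, 15(4):17, 2019.

\bibitem{task}
R.~Canetti, L.~Cheung, D.~Kaynar, M.~Liskov, N.~Lynch, O.~Pereira, and
  R.~Segala.
\newblock Task-structured probabilistic {I/O} automata.
\newblock {\em J. Comput. Syst. Sci.}, 94, 2018.

\bibitem{dvw}
M.~de~Visme and G.~Winskel.
\newblock Strategies with parallel causes.
\newblock arXiv:1607.03747, 2016.

\bibitem{tracebook}
V.~Diekert and G.~Rozenberg, editors.
\newblock {\em The Book of Traces}.
\newblock World Scientific, 1995.

\bibitem{fs}
B.~Finkbeiner and S.~Schewe.
\newblock Uniform distributed synthesis.
\newblock In {\em LICS}, 2005.

\bibitem{glz}
P.~Gastin, B.~Lerman, and M.~Zeitoun.
\newblock Distributed games with causal memory are decidable for
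  series-parallel systems.
\newblock In {\em FSTTCS}, 2004.

\bibitem{gimbert}
H.~Gimbert.
\newblock Distributed asynchronous games with causal memory are
  undecidable.
\newblock {\em Log. Methods Comput. Sci.}, 18(3):30, 2022.

\bibitem{jps}
S.~Jesi, G.~Pighizzini, and N.~Sabadini.
\newblock Probabilistic asynchronous automata.
\newblock {\em Mathematical Systems Theory}, 29(1):5--31, 1996.

\bibitem{dmc}
S.K. Jha, M.~Mukund, R.~Saha, and P.S. Thiagarajan.
\newblock Distributed {Markov} chains.
\newblock arXiv:1408.0979, 2014.

\bibitem{krr}
Y.T. Kalai, R.~Raz, and R.D. Rothblum.
\newblock How to delegate computations: The power of no-signaling proofs.
\newblock In {\em STOC}, 2014.

\bibitem{mattern}
F.~Mattern.
\newblock Virtual time and global states of distributed systems.
\newblock In {\em Parallel and Distributed Algorithms}. North-Holland,
  1989.

\bibitem{ms}
M.~Mukund and M.~Sohoni.
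\newblock Keeping track of the latest gossip in a distributed system.
\newblock {\em Distributed Computing}, 10(3), 1997.

\bibitem{pr}
S.~Popescu and D.~Rohrlich.
\newblock Quantum nonlocality as an axiom.
\newblock {\em Foundations of Physics}, 24(3):379--385, 1994.

\bibitem{vmcai}
R.~Saha, J.~Esparza, S.K. Jha, M.~Mukund, and P.S. Thiagarajan.
\newblock Distributed {Markov} chains.
\newblock In {\em VMCAI}, LNCS 8931, pages 117--134, 2015.

\bibitem{ty}
P.S. Thiagarajan and S.~Yang.
\newblock A theory of distributed {Markov} chains.
\newblock {\em Fundamenta Informaticae}, 2020.
\newblock doi:10.3233/FI-2020-1958.

\bibitem{vvw}
D.~Varacca, H.~V\"olzer, and G.~Winskel.
\newblock Probabilistic event structures and domains.
\newblock {\em Theor. Comput. Sci.}, 358(2--3):173--199, 2006.

\bibitem{volzer}
H.~V\"olzer.
\newblock Randomized non-sequential processes.
\newblock In {\em CONCUR}, LNCS 2154, pages 184--201, 2001.

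\bibitem{wn}
G.~Winskel and M.~Nielsen.
\newblock Models for concurrency.
\newblock In {\em Handbook of Logic in Computer Science}, volume~4.
  Oxford University Press, 1995.

\end{thebibliography}

\end{document}
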